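# Sharp limits on the enhancement of synchronization by parameter heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter mismatches can stabilize synchronization at couplings that are too weak for identical oscillators. We determine how far this effect can go in the constant-Jacobian model of Nazerian, Panahi and Sorrentino. We consider undirected networks with minimum-phase rank-one coupling of relative degree one, whose instability is carried by a pair of eigenvalues that stays simple and complex. With mismatches at most $\eta$, a fixed reduction of the coupling requires $\exp[(\mathcal S+o(1))/\eta]$ nodes as $\eta\to0$, where $\mathcal S$ is an explicit integral depending on a single oscillator. Whatever the size of the network, its stability radius is doubly exponentially small, with the same exponent $\mathcal S$. Both exponents are attained if weights of either sign are allowed. Whenever $\mathcal S$ is finite, unweighted graphs also achieve the reduction, for every $\eta>0$. For the Chua matrices with frequency mismatches, this permits stability at an arbitrarily small fraction of the threshold of identical oscillators.

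## I. Introduction

For identical oscillators, the master stability function [1] gives a synchronization threshold that involves the network only through its Laplacian spectrum. Real oscillators are never identical, and their differences can lower this threshold. It is natural to ask by how much.

The effect has been approached in several ways. (i) References [2–4] extended the master stability function to nearly identical units. (ii) References [5,6] showed, numerically and experimentally, that random mismatches can induce synchronization, and Ref. [5] attributed this to the mixing of Laplacian modes. A related effect is amplitude death by frequency detuning [7]. (iii) Nazerian, Panahi and Sorrentino [8] studied systems with constant Jacobians. They expanded the critical eigenvalue to second order in the mismatches and expressed its curvature through pairs of Laplacian eigenvalues. (iv) Montanari, Zanin and Motter [9] recently traced disorder-promoted stability to non-Hermitian Jacobians. For second-order oscillators on undirected networks, they showed that eigenvectors coalesce at the optimum. None of these works determines the largest enhancement over all networks. The expansion in (iii) cannot do so, because its denominators vanish as Laplacian eigenvalues approach one another.

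In this paper we solve this extremal problem in the model of Ref. [8], for the class of oscillators specified by assumptions (A1) and (A2) below. The class contains both Chua examples of that reference. We prove that the best enhancement is governed by $\eta\ln N$, where $N$ is the number of nodes, and we find the exact dependence. The lower bounds hold for all undirected networks. The matching examples use signed weights in general, and a separate construction, with no size estimate, gives unweighted examples.

The logarithm comes from classical work on nearly Hermitian matrices [10,11]. Our main tasks are to reduce the oscillator problem to that setting, in both directions and uniformly in $N$, and to realize the resulting matrices as networks.

## II. Results

### A. Parametric Mismatches and the Size Exponent

A *network* consists of a coupling strength $\sigma>0$, a symmetric $N\times N$ Laplacian $L$, and mismatches $y_1,\dots,y_N$ with zero sum. We require $L\mathbf 1=0$ and $L\succ0$ on $\mathbf 1^\perp$. The weights $-L_{jk}$ may have either sign unless we say otherwise. In the notation of Ref. [8], $y_j=\epsilon\delta_j$. We bound the mismatches node by node: $|y_j|\le\eta$.

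Let $X$ and $Y$ be the compressions of $\sigma L$ and $\operatorname{diag}(y_j)$ to $\mathbf 1^\perp$, and let $\zeta_1=\lambda_{\min}(X)$ be the smallest eigencoupling. For mismatches in the local dynamics and in the frequencies, respectively, the transverse matrices of Ref. [8] are

$$M=I\otimes F-X\otimes H+Y\otimes B,\qquad M=\big((I+Y)\otimes I\big)(I\otimes F-X\otimes H).\tag{1}$$

Here $F,H,B$ are real $m\times m$ matrices. We call the network, or the pair $(X,Y)$, *stable* if $M$ is Hurwitz. Its *stability radius* $\rho$ is given by $\rho^{-1}=\sup_{\operatorname{Re}s\ge0}\|(s-M)^{-1}\|$. This is the norm of the smallest complex perturbation that destroys stability.

We take $H=uv^\top$ of rank one. Set $(F(y),u(y))=(F+yB,u)$ in the first case of Eq. (1), and $((1+y)F,(1+y)u)$ in the second. Define polynomials $p,q$ and a rational function $z$ by

$$\det\big(s-F(y)+\zeta u(y)v^\top\big)=p(s,y)+\zeta q(s,y),\qquad z=-p/q .$$

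We make two assumptions about the nominal oscillator, $y=0$.

**(A1)** We have $v^\top u>0$, and all roots of $q(\cdot,0)$ have negative real part.

**(A2)** For $0\le\zeta\le\infty$, the polynomial $p+\zeta q$ (read as $q$ at $\zeta=\infty$) has a simple root $\lambda(\zeta)$ with positive imaginary part, continuous in $\zeta$. All roots other than $\lambda,\bar\lambda$ have negative real part. For some $a>0$, we have $\operatorname{Re}\lambda>0$ on $[0,a)$, $\operatorname{Re}\lambda<0$ on $(a,\infty]$, and $\operatorname{Re}\lambda'(a)<0$.

Thus identical oscillators are stable exactly when $\zeta_1>a$. We define

$$\kappa(\zeta)=\operatorname{Im}\partial_yz(\lambda(\zeta),0)=-\operatorname{Im}\frac{\partial_y\lambda}{\partial_\zeta\lambda},\qquad \mathcal S(\zeta)=\frac\pi2\int_\zeta^a\frac{d\zeta'}{|\kappa(\zeta')|}.\tag{2}$$

The function $\kappa$ measures how fast a mismatch moves the critical eigenvalue across its root locus. We call $\mathcal S$ the *size exponent*. Since $\kappa$ is analytic, for $\zeta<a$ the exponent is finite exactly when $\kappa$ has no zero in $[\zeta,a]$.

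Among stable networks with $|y_j|\le\eta$ and $\zeta_1\le\zeta$, let $N_\eta(\zeta)$ be the least size and $\rho_\eta(\zeta)$ the supremum of the stability radii. If there is no such network, these are $\infty$ and $0$. The following three theorems assume (A1) and (A2) and apply to both kinds of mismatch.

**Theorem 1.** For every $0<\zeta<a$,

$$\lim_{\eta\to0}\eta\ln N_\eta(\zeta)=\lim_{\eta\to0}\eta\ln\ln\frac1{\rho_\eta(\zeta)}=\mathcal S(\zeta).$$

**Theorem 2.** Suppose also that $\inf_{\zeta\ge0}|\kappa(\zeta)|/(1+\zeta)^2>0$, and fix $\zeta_0\in(0,a)$. There is a constant $C$ such that, for all sufficiently small $\eta$ and all $\zeta\in[\zeta_0,a]$,

$$C^{-1}e^{\mathcal S(\zeta)/\eta}\le N_\eta(\zeta)\le Ce^{\mathcal S(\zeta)/\eta}.$$

The network giving the upper bound has positive weights whenever its size satisfies $\eta N\ln N\le1/C$.

In particular, under these hypotheses, fix a large $N$ and let $\eta\to0$. With or without a restriction to positive weights, the best enhancement on at most $N$ nodes is

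$$a-\zeta_1=\frac2\pi|\kappa(a)|\,\eta\,\big(\ln N+O(1)\big).\tag{3}$$

**Theorem 3.** Let $0<\zeta<a$ and $\mathcal S(\zeta)<\infty$. For every $\eta>0$ there is a stable network on a connected unweighted graph with $\zeta_1\le\zeta$. Its mismatches satisfy $|y_j|\le\eta$ and take at most three values.

Below, $\eta$ is small, and constants $c,C$ and $O(\cdot)$ terms never depend on the number of nodes. Norms are spectral unless specified. We write $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/2i$. For complex symmetric $A$ these are the entrywise real and imaginary parts.

### B. Reduction to a Nearly Hermitian Matrix

In an eigenbasis of $Y$ we have $M=\mathcal F-\mathcal UX\mathcal V$. Here $\mathcal F$ and $\mathcal U$ are the direct sums of $F(y)$ and $u(y)$ over the eigenvalues $y$ of $Y$, and $\mathcal V=I\otimes v^\top$. The determinant lemma and the Woodbury identity give

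$$\det(s-M)=\det\big(p(s,Y)+q(s,Y)X\big),\qquad \mathcal V(s-M)^{-1}\mathcal U=\big(X-z(s,Y)\big)^{-1}.\tag{4}$$

Since $X$ has no a priori upper bound, we put

$$W=X(I+X)^{-1},\qquad x_\zeta=\frac{\zeta}{1+\zeta},\qquad w=\frac z{1+z}=\frac p{p-q}.$$

Then $p+qX=(q-p)(W-w)(I-W)^{-1}$, with $p,q,w$ evaluated at $(s,Y)$.

No $\lambda(\zeta)$ is a common root of $p$ and $q$. Such a number would be a root for every $\zeta$, and simplicity would force $\lambda$ to be constant. Hence $p-q\ne0$ on the arc $\lambda([0,\infty])$, and $\partial_sw\ne0$ there by simplicity. The function $\hat\lambda(x_\zeta)=\lambda(\zeta)$ therefore extends analytically to a neighborhood of $[0,1]$, on which

$$w(\hat\lambda(\xi),y)=\xi+\phi(\xi,y),\qquad \phi(\xi,y)=\psi(\xi)y+O(y^2).$$

On $[0,1]$ let $\hat\kappa=\operatorname{Im}\psi$, so that $\hat\kappa(x_\zeta)=\kappa(\zeta)/(1+\zeta)^2$. We obtain

$$\hat\lambda(\xi)\in\operatorname{spec}M\iff W-\xi-\phi(\xi,Y)\text{ is singular}.\tag{5}$$

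The next lemma turns Eq. (5) into an ordinary eigenvalue problem. It is a symmetric version of a standard factorization of operator functions [12]. For a compact real interval $J$, let $\Omega_r$ be its closed complex $r$-neighborhood.

**Lemma 1.** Take any submultiplicative norm with $\|I\|=1$ and $\|A^\top\|=\|A\|$. Let $D$ be real symmetric, with $\|(\tau-D)^{-1}\|\le1/\operatorname{dist}(\tau,J)$ for $\tau\notin J$. Let $\Phi$ be analytic and complex symmetric on $\Omega_{2r}$, with $\|\Phi\|\le\mu$. If $\mu$ is small, there is a complex symmetric $Z$, continuous in $(D,\Phi)$, such that

$$T(\xi):=D-\xi-\Phi(\xi)=(I+O(\mu))(Z-\xi)(I+O(\mu))\quad\text{on }\Omega_r$$

and $Z=D-\Phi_D+O(\mu^2)$. In a real orthonormal eigenbasis of $D$, with eigenvalues $d_j$, the entries of $\Phi_D$ are $\frac12[\Phi_{jk}(d_j)+\Phi_{jk}(d_k)]$, and $\Phi_D=O(\mu)$. All constants depend only on $J$ and $r$.

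*Proof.* The equation

$$Z_0=D-\frac1{2\pi i}\oint_{\partial\Omega_{2r}}\Phi(\tau)(\tau-Z_0)^{-1}d\tau$$

defines a contraction on the ball $\|Z_0-D\|\le r/2$. Its solution is $Z_0=D-[\Phi_{jk}(d_k)]+O(\mu^2)=D+O(\mu)$. Cauchy's formula and the resolvent identity give $T(\xi)=P(\xi)(Z_0-\xi)$ on $\Omega_r$, where

$$P(\xi)=I+\frac1{2\pi i}\oint_{\partial\Omega_{2r}}\frac{\Phi(\tau)(\tau-Z_0)^{-1}}{\tau-\xi}\,d\tau=I+O(\mu).$$

The matrices $Q_j=-\frac1{2\pi i}\oint_{\partial\Omega_r}\xi^jT(\xi)^{-1}d\xi$ are symmetric, and $Q_0=I+O(\mu)$. Since $(Z_0-\xi)T(\xi)^{-1}=P(\xi)^{-1}$ is analytic, $Q_1=Z_0Q_0$. Thus

$$Z:=Q_0^{-1/2}Z_0Q_0^{1/2}=Q_0^{-1/2}Q_1Q_0^{-1/2}$$

is symmetric and gives the factorization. Also $Z=Z_0+\frac12[D,Q_0]+O(\mu^2)$. The commutator is antisymmetric, so averaging with the transpose gives the expansion. ∎

Next we change coordinates along the root locus, and simplify the first-order term by a transformation of Schrieffer–Wolff type [13].

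**Lemma 2.** Let $g$ be real analytic on $J\subset[0,1]$, with $g'>0$, and put $\theta=g'\hat\kappa$. Let $W,Y$ be real symmetric, with $\operatorname{spec}W\subset J$ and $\|Y\|\le\eta$. Take $Z$ from Lemma 1 with $D=W$ and $\Phi=\phi(\cdot,Y)$. There is a real antisymmetric $G=O(\eta)$ such that $K=e^{iG}g(Z)e^{-iG}$ is complex symmetric, is continuous in $(W,Y)$, and satisfies

$$\operatorname{Re}K=g(W)+O(\eta),\qquad \operatorname{Im}K=-\tfrac12\big(\theta(W)Y+Y\theta(W)\big)+O(\eta^2).\tag{6}$$

*Proof.* Work in an eigenbasis of $W$, with eigenvalues $x_j$. For $f$ analytic near $J\times J$, write $f\circ Y=[f(x_j,x_k)Y_{jk}]$. The formula

$$f\circ Y=\frac1{(2\pi i)^2}\oint\!\!\oint f(\tau,\tau')(\tau-W)^{-1}Y(\tau'-W)^{-1}d\tau\,d\tau'$$

shows that $f\circ Y$ is continuous in $(W,Y)$ and that $\|f\circ Y\|\le C_f\|Y\|$.

Let $g^{[1]}$ be the divided difference of $g$. Expanding the Cauchy integral for $g(Z)$ gives

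$$g(Z)=g(W)-\Big(g^{[1]}(x,x')\frac{\psi(x)+\psi(x')}2\Big)\circ Y+O(\eta^2).$$

The real symmetric function

$$e(x,x')=g^{[1]}(x,x')\frac{\hat\kappa(x)+\hat\kappa(x')}2-\frac{\theta(x)+\theta(x')}2$$

vanishes for $x=x'$. Hence $f=e/(g(x')-g(x))$ is analytic and antisymmetric. Take $G=f\circ Y$. Conjugation by $e^{iG}$ preserves symmetry, and it adds $i[G,g(W)]+O(\eta^2)=i\,e\circ Y+O(\eta^2)$. This gives Eq. (6). ∎

### C. Lower Bounds for Arbitrary Networks

Parts (a) and (c) of the next lemma are essentially due to Kahan [10] and Pokrzywa [11], and we include proofs for completeness. Part (b) uses the familiar Fourier representation of Schur multipliers [14].

**Lemma 3.** Let $A$ be an $n\times n$ matrix.

(a) If its eigenvalues have nonnegative real part, then $\operatorname{Re}A\succeq-(\frac2\pi\ln n+2)\|\operatorname{Im}A\|$.

(b) Suppose $PA+A^*P\succeq0$, where $P\succ0$ has condition number at most $e^{2\ell}$ and $\ell\ge1$. Then $\operatorname{Re}A\succeq-(\frac2\pi\ln\ell+2)\|\operatorname{Im}A\|$.

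(c) There is a complex symmetric nilpotent $n\times n$ matrix $K_n$ with $\|\operatorname{Im}K_n\|\le1$, $\operatorname{Re}K_n\preceq I$ and $|\lambda_{\min}(\operatorname{Re}K_n)+\frac2\pi\ln n|\le1$.

*Proof.* Multiplying the entries of a matrix by $e^{it(l_j-l_k)}$, with real $l_j$, is a unitary conjugation. We use this in both (a) and (b).

(a) Put $A$ in upper triangular Schur form. Then $\operatorname{Re}A$ is a nonnegative diagonal matrix plus $[i\operatorname{sgn}(k-j)(\operatorname{Im}A)_{jk}]$. For $|l|<n$,

$$i\operatorname{sgn}l=\frac1{2\pi}\int_{-\pi}^\pi e^{ilt}h(t)\,dt,\qquad h(t)=2\sum_{j=1}^{n-1}\sin jt+\sin nt=(1-\cos nt)\cot\frac t2 .$$

Since $h\ge0$ on $(0,\pi)$, we have $\frac1{2\pi}\int|h|\le\frac4\pi\sum_{j\le n,\ j\text{ odd}}j^{-1}\le\frac2\pi\ln n+2$.

(b) Diagonalize $P=\operatorname{diag}(e^{2l_j})$, so that the $l_j$ lie in an interval of length $\ell$. The inverse of the map $Q\mapsto PQ+QP$ preserves positivity. Applying it to $PA+A^*P$ gives

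$$\operatorname{Re}A+\big[i\tanh(l_j-l_k)(\operatorname{Im}A)_{jk}\big]\succeq0 .$$

Now $\tanh x=\int_0^\infty\sin(tx)/\sinh(\pi t/2)\,dt$. Entrywise multiplication by $\sin t(l_j-l_k)$ has norm at most $\min(1,t\ell)$. The $\tanh$ multiplier therefore has norm at most $\frac2\pi+\frac2\pi\ln\coth\frac\pi{4\ell}\le\frac2\pi\ln\ell+2$.

(c) Let $\Sigma$ be the nilpotent shift and $A=-\frac2\pi\sum_{j=1}^{n-1}\Sigma^j/j$. This Toeplitz matrix has symbol $\frac2\pi\log(1-e^{it})$, which gives the first two bounds. The constant vector and the triangle inequality give

$$\frac2\pi\sum_{j=1}^{n-1}\Big(\frac1j-\frac1n\Big)\le-\lambda_{\min}(\operatorname{Re}A)\le\frac2\pi\sum_{j=1}^{n-1}\frac1j .$$

If $\Pi$ reverses the coordinates, then $A^\top=\Pi A\Pi$. Conjugation by the unitary $(I+i\Pi)/\sqrt2$ therefore makes $A$ symmetric. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Fix $\delta>0$. Apply Lemma 2 to a stable network, with

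$$J=[0,1],\qquad g'=(\hat\kappa^2+\delta^2)^{-1/2},\qquad g(x_a)=0 .$$

Under the hypothesis of Theorem 2 we may take $\delta=0$. Since $|\theta|\le1$, we have $\|\operatorname{Im}K\|\le\eta+C\eta^2$ and $\|K-g(W)\|\le C_0\eta$.

By (A2), $\operatorname{Re}\hat\lambda(x)\ge c(x_a-x)$ on $[0,x_a]$. Hence a sufficiently large constant $C_1$ has the following property.

(∗) If $\operatorname{Re}\tau\le-C_1\eta$ and $\tau$ is within $2C_0\eta$ of $g(J)$, then $\xi=g^{-1}(\tau)$ is within $O(\eta)$ of $[0,x_a]$, and $\operatorname{Re}\hat\lambda(\xi)>0$.

By Eq. (5), no such $\tau$ is an eigenvalue of $K$. Thus all eigenvalues of $A=K+C_1\eta$ have positive real part, and Lemma 3(a) applies.

To apply Lemma 3(b), we bound $(K-\tau)^{-1}$ on the line $\operatorname{Re}\tau=-C_1\eta$. At distance more than $2C_0\eta$ from $g(J)$, its norm is at most $1/(C_0\eta)$. Otherwise take $\xi$ from (∗), and write $z=z(\hat\lambda(\xi),Y)$, a bounded matrix. From $T(\xi)=(I+z)^{-1}-(I+X)^{-1}$ we get

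$$T(\xi)^{-1}=(I+z)+(I+z)(X-z)^{-1}(I+z).$$

By Eq. (4), this has norm at most $C(1+1/\rho)$. Lemma 1 transfers the bound to $(Z-\xi)^{-1}$. It then passes to $(K-\tau)^{-1}$, because $1/g^{[1]}(\cdot,\xi)$ is bounded and analytic on a fixed neighborhood of $J$. So the resolvent of $A$ on the imaginary axis is bounded by $CR$, where $R=1/\rho+1/\eta$.

The matrix $P=\int_0^\infty e^{-tA^*}e^{-tA}dt$ satisfies $PA+A^*P=I$. Since $\|A\|\le C$, we have $P\succeq cI$, and Plancherel's theorem gives $P\preceq CR^2I$. Lemma 3(b) applies with $\ell=C\ln R$.

Suppose $\zeta_1\le\zeta\le a$. Then $\lambda_{\min}(\operatorname{Re}A)\le g(x_\zeta)+C\eta$. As $g$ is bounded, the two parts of Lemma 3 yield

$$\min\{\ln N,\ \ln\ln R\}\ge\frac{\pi}{2\eta}|g(x_\zeta)|-C.\tag{7}$$

For fixed $\zeta<a$, the term $1/\eta$ in $R$ is negligible compared with this lower bound on $R$. As $\delta\downarrow0$, the quantity $\frac\pi2|g(x_\zeta)|$ increases to $\mathcal S(\zeta)$. Letting first $\eta\to0$ and then $\delta\to0$ gives both lower bounds in Theorem 1. Taking $\delta=0$ gives the one in Theorem 2. ∎

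The oscillatory nature of the instability is essential for a logarithmic gain. Assume only (A1), and suppose $F-a_0H$ has a real eigenvalue $s_0\ge0$. For a stable network, $X-z(s,Y)$ is real symmetric and invertible for every real $s\ge0$, and positive definite for large $s$. Hence $X\succ z(s_0,Y)$, and so $\zeta_1\ge a_0-C\eta$ for every $N$.

### D. Networks that Attain the Bounds

*Proof of the upper bounds in Theorems 1 and 2.* There is nothing to prove if $\mathcal S(\zeta)=\infty$. We may therefore assume that $\zeta\in[\zeta_0,a]$ and that $\kappa$ has no zero in this interval. Choose $J\subset(0,1)$ containing $[x_{\zeta_0},x_a]$ in its interior, with $\hat\kappa\ne0$ on $J$. Take $g'=1/|\hat\kappa|$ and $g(x_a)=0$. Then $\theta=\pm1$ is constant, and $g(x_\zeta)=-\frac2\pi\mathcal S(\zeta)$.

Let the two errors in Eq. (6) be at most $C_2\eta$ and $C_2\eta^2$. Put

$$n=\big\lceil e^{\mathcal S(\zeta)/\eta+C_3}\big\rceil,\qquad K_\star=\eta I+(\eta-C_2\eta^2)K_n .$$

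For a large constant $C_3$, Lemma 3(c) gives

$$g(x_\zeta)-C\eta\le\lambda_{\min}(\operatorname{Re}K_\star)\le g(x_\zeta)-C_2\eta,\qquad \operatorname{Re}K_\star\preceq2\eta I .$$

We now find $(W,Y)$ for which $K=K_\star$ exactly. Consider the compact convex set of real symmetric pairs $(A,Y)$ with $\|A-\operatorname{Re}K_\star\|\le C_2\eta$ and $\|Y\|\le\eta$. On this set $W=g^{-1}(A)$ is defined, and Lemma 2 supplies $K$. By Eq. (6), the continuous map

$$(A,Y)\longmapsto\big(A+\operatorname{Re}(K_\star-K),\ \ Y-\theta\operatorname{Im}(K_\star-K)\big)$$

sends the set into itself. Brouwer's theorem gives a fixed point, at which $K=K_\star$. The matrix $X=W(I-W)^{-1}$ then satisfies $\lambda_{\min}(X)\le\zeta$ and has spectrum in $[\zeta-C\eta,a+C\eta]$.

To see that this pair is stable, note that $M$ is within $O(\eta)$ of an orthogonal direct sum of matrices $F-\zeta'H$ with $x_{\zeta'}\in J$. Their resolvents are uniformly bounded outside any neighborhood of the union of their spectra. So, up to complex conjugation, each eigenvalue of $M$ either has real part at most $-c$ or lies in $\hat\lambda(\Omega_r)$. In the second case it equals $\hat\lambda(g^{-1}(\eta))$, because $\operatorname{spec}K_\star=\{\eta\}$. Its real part is then at most $-c\eta$.

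It remains to build the network. Diagonalize $Y$ orthogonally and take $N=4n$. Give nodes $2j-1$ and $2j$ the mismatch $Y_{jj}$, and give two of the remaining nodes $-Y_{jj}$. Let $E$ have columns $(e_{2j-1}-e_{2j})/\sqrt2$, and set

$$\sigma L=b\,(I-\mathbf 1\mathbf 1^\top/N)+E(X-bI)E^\top,\qquad b=a+C_4\eta .$$

The transverse pair is $(X,Y)\oplus(bI,Y')$ with $\|Y'\|\le\eta$. The second summand splits into single oscillators. For large $C_4$, their eigenvalues also have real part at most $-c\eta$. This proves $N_\eta(\zeta)\le Ce^{\mathcal S(\zeta)/\eta}$.

Every weight of $\sigma L$ is at least $b/N-\|X-bI\|\ge a/N-C\eta\ln N$. This proves the assertion about positive weights.

Finally, the full matrix $M$ has bounded norm and size $d<mN$. For $\operatorname{Re}s\ge0$ and $|s|\le\|M\|+1$,

$$\|(s-M)^{-1}\|\le\frac{\|s-M\|^{d-1}}{|\det(s-M)|}\le(C/\eta)^{mN}.$$

For larger $|s|$ the norm is at most $1$. Hence $\ln\ln(1/\rho)\le\mathcal S(\zeta)/\eta+\ln\ln(1/\eta)+C$, which completes both theorems. ∎

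### E. Unweighted Networks with Three Types of Oscillators

The construction above can produce negative weights. To avoid them, we use the fact that a path of mismatched oscillators rotates the phase of an oscillation passing through it. Such paths let positive weights imitate arbitrary small complex couplings.

*Proof of Theorem 3.* Choose $0<t_0<\zeta$ and $a<t_\star<t_1$ with $\kappa\ne0$ on $J=[t_0,t_1]$, and put $b=t_1+4$. Choose $r\le1/4$ so that $\lambda$ is analytic on $\Omega_{2r}$ and $q(\lambda(\xi),0)\ne0$ there. Fix $y_0\in(0,\eta/2]$ small enough for the following two properties to hold.

1. For $\operatorname{Re}s\ge0$ and $|y|\le2y_0$, we have $q(s,y)\ne0$, and $z(s,y)$ stays at a positive distance from $[b-2,\infty)$.
2. On $\Omega_{2r}$, $|z(\lambda(\xi),\pm y_0)-\xi|\le1/2$. For $x\in J$, the two numbers $\operatorname{Im}z(\lambda(x),\pm y_0)$ are nonzero and have opposite signs.

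For the first property, (A2) shows that $z(s,0)$ omits $(a,\infty)$ in the closed right half-plane. In that half-plane, (A1) gives $z(s,0)=-s/v^\top u+O(1)$ and $z(s,y)-z(s,0)=O(|y|(1+|s|))$. The second property follows from $\kappa\ne0$. From now on, constants may depend on $y_0$.

*Step 1: a target matrix.* We use a construction in the spirit of the approximation of Hermitian operators by nilpotent ones [15]. For a large integer $\nu$, put $h=(t_\star-t_0)/\nu$ and

$$A_0=(t_0),\qquad A_{j+1}=\begin{pmatrix}A_j&ihI\\ ihI&(t_0+(j+2)h)I\end{pmatrix}.$$

The blocks commute, and $(t-\xi)(t+2h-\xi)+h^2=(t+h-\xi)^2$. By induction, $\operatorname{spec}A_j=\{t_0+jh\}$. In particular, $\operatorname{spec}A_\nu=\{t_\star\}$.

Write $A_\nu=D+E$, where $D=\operatorname{diag}(d_j)$ is its diagonal. Then $d_j\in J$ and $\min d_j=t_0$. The matrix $E/(ih)$ is the adjacency matrix of a rooted tree in which each node has at most $\nu$ children. Put $\omega_j=\nu^{-\operatorname{depth}(j)/2}$ and

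$$\|A\|_\omega=\max_j\max\Big\{\sum_k|A_{jk}|\frac{\omega_k}{\omega_j},\ \sum_k|A_{kj}|\frac{\omega_k}{\omega_j}\Big\}.$$

This norm and $D$ satisfy the hypotheses of Lemma 1. The norm dominates the spectral norm by Schur's test, and $\|E\|_\omega\le2h\sqrt\nu=O(\nu^{-1/2})$.

*Step 2: complex couplings from paths.* Let $P_\ell$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $b$ and adjacent entries $-1$. Put $R^{(\ell)}(s)=(P_\ell-z(s,y_0))^{-1}$. By Cramer's rule,

$$R^{(\ell)}_{1\ell}=\frac1{\det(P_\ell-z)},\qquad \frac{R^{(\ell+1)}_{1,\ell+1}}{R^{(\ell)}_{1\ell}}=R^{(\ell+1)}_{11}.$$

The last entry is a convex combination of numbers $(\beta-z)^{-1}$ with $|\beta-b|\le2$. At $s=\lambda(x)$, $x\in J$, its argument has a fixed sign and magnitude between $c$ and $\pi/4$. Hence, for a fixed $\ell_0$, the numbers $R^{(\ell)}_{1\ell}$ with $\ell\le\ell_0$ make a full turn around the origin in steps of at most $\pi/4$. Their moduli are bounded below.

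Each of $\pm1,\pm i$ is therefore a nonnegative combination of these numbers, with bounded coefficients. Splitting real and imaginary parts into positive and negative parts, we can write any $\tau\in\mathbb C$ as

$$\tau=\sum_{\ell\le\ell_0}\vartheta_\ell R^{(\ell)}_{1\ell}(\lambda(x)),\qquad0\le\vartheta_\ell\le C|\tau|,\tag{8}$$

with coefficients continuous in $\tau$.

Given a complex symmetric matrix $U$ of the size of $D$, we build a pair $(X,Y)$ with $Y$ diagonal. Start with one *core* node of mismatch $0$ for each $d_j$. For $j<k$, apply Eq. (8) with $\tau=U_{jk}$ and $x=d_j$. For each $\ell$, add a block $P_\ell$ whose nodes have mismatch $y_0$. Join its first node to $j$ by the entry $-\sqrt{\vartheta_\ell\omega_k/\omega_j}$, and its last node to $k$ by the entry $-\sqrt{\vartheta_\ell\omega_j/\omega_k}$.

Attach two further nodes to each core node $j$, with diagonal entries $b$, mismatches $\pm y_0$ and connecting entries $-\sqrt{\vartheta_\pm}$. Set $X_{jj}=d_j-\vartheta_0$. The Schur complement of $X-z(s,Y)$ on the core has the form

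$$D-z(s,0)-\Phi^U(s).\tag{9}$$

The last three parameters contribute $\vartheta_0+\sum_\pm\vartheta_\pm/(b-z(s,\pm y_0))$ to $\Phi^U_{jj}$. By property 2, this can take any complex value at $s=\lambda(d_j)$, with $\vartheta_0$ real and $\vartheta_\pm\ge0$. The coefficients can be taken continuous in that value and bounded by a constant multiple of its modulus. We choose them so that

$$\Phi^U_{jk}(\lambda(d_j))=U_{jk}\qquad\text{for all }j\le k .$$

For $\operatorname{Re}s\ge0$, and for $s\in\lambda(\Omega_{2r})$, the resolvents of all added blocks are bounded. Thus $|\Phi^U_{jk}|\le C|U_{jk}|$ for $j\ne k$, and the paths contribute at most $C\sum_k|U_{jk}|\omega_k/\omega_j$ to the $j$th diagonal entry. It follows that $\|\Phi^U(s)\|_\omega\le C\|U\|_\omega$.

*Step 3: matching the target.* Apply Lemma 1 to $\Phi(\xi)=\Phi^U(\lambda(\xi))$, in the norm $\|\cdot\|_\omega$. Let $G$ be antisymmetric, with $G_{jk}=\frac12\Phi_{jk}^{[1]}(d_j,d_k)$ for $j<k$. Cauchy's estimate gives $|G_{jk}|\le C|U_{jk}|$. Since $[G,D]=\Phi_D-U$,

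$$K(U):=e^GZe^{-G}=D-U+O(\|U\|_\omega^2).$$

This matrix is symmetric and continuous in $U$. For large $\nu$, the map $U\mapsto U+K(U)-D-E$ preserves the ball $\|U\|_\omega\le2\|E\|_\omega$. At a fixed point, $K(U)=A_\nu$.

The resulting pair is stable. On $\lambda(\Omega_r)$, the matrix (9) is singular only at $\lambda(t_\star)$, which has negative real part. The conjugate region follows by symmetry. In the rest of the closed right half-plane, $z(s,0)$ stays at a positive distance from $J$, so (9) is invertible for large $\nu$.

The block $\Gamma$ joining the core to the other nodes satisfies $\|\Gamma\Gamma^\top\|_\omega\le C\|U\|_\omega\to0$. Also $\vartheta_0\to0$ uniformly, and $P_\ell\succeq(b-2)I$. Hence $\lambda_{\min}(X)\to t_0$. Fix $\nu$ so large that $(X,Y)$ is stable and $0<\lambda_{\min}(X)<\zeta$.

*Step 4: passing to a graph.* The matrix $X$ is positive definite with nonpositive off-diagonal entries, so $X^{-1}$ is entrywise nonnegative. A rational approximation of $X^{-1}\mathbf 1$ gives a positive vector $\alpha$ for which $\beta=X\alpha$ is positive.

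Replace each node $j$ by a cluster $C_j$ of $n\alpha_j^2$ nodes, and add a cluster $C_0$ of $n\alpha_0^2$ nodes. Here $\alpha_0$ is a large integer, and $n$ makes all sizes integers. Assign the weights

$$\frac{-X_{jk}}{n\alpha_j\alpha_k}\ \text{ between }C_j,C_k,\qquad\frac{\beta_j}{n\alpha_j\alpha_0^2}\ \text{ between }C_j,C_0,\qquad\frac b{n\alpha_j^2}\ \text{ inside }C_j\ (j\ge0).$$

Give $C_j$ the mismatch $Y_{jj}$ and $C_0$ the mismatch $0$, and then subtract the mean. There are at most three values, all bounded by $2y_0\le\eta$.

In the basis of normalized cluster indicators, the weighted Laplacian $L_w$ acts as

$$\begin{pmatrix}X&-\beta/\alpha_0\\-\beta^\top/\alpha_0&\alpha^\top\beta/\alpha_0^2\end{pmatrix},$$

and $\mathbf 1$ is proportional to $(\alpha,\alpha_0)$. As $\alpha_0\to\infty$, the transverse pair on this subspace tends to $(X,Y)$. Fix $\alpha_0$ so that this pair is stable, with smallest eigencoupling in $(0,\zeta)$.

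Vectors supported on one cluster and having zero sum give single oscillators with eigencoupling at least $b$. These are stable by property 1. Thus $M$ is an orthogonal direct sum of copies of finitely many Hurwitz matrices that do not depend on $n$. Its stability radius is bounded below uniformly in $n$.

Let $\sigma=C/n$ exceed every weight, and include each edge independently with probability equal to its weight divided by $\sigma$. For the resulting unweighted Laplacian $L$, the matrix $\sigma L-L_w$ is a sum of independent centered symmetric matrices of norm at most $2\sigma$. The sum of their expected squares has norm $V=O(1/n)$. The matrix Bernstein inequality [16] gives

$$\Pr\big(\|\sigma L-L_w\|\ge t\big)\le2N\exp\Big(-\frac{t^2/2}{V+2\sigma t/3}\Big).$$

Since $N=O(n)$, this tends to zero for every $t>0$. For large $n$, some realization is therefore stable and has $0<\zeta_1<\zeta$. In particular, it is connected. ∎

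### F. Chua Oscillators

The Chua matrices of Ref. [8] are

$$F=\begin{pmatrix}-2.8&10&0\\1&-1&1\\0&-k&0\end{pmatrix},\qquad H=e_1e_1^\top,$$

with $k=1/0.056$ for frequency mismatches and $k=17.85$ for mismatches in the local dynamics. Put $\chi=\zeta+2.8$. At $y=0$,

$$q=s^2+s+k,\qquad p+\zeta q=(s+\chi)q-10s,$$

so (A1) holds.

A real number $-t$ is a root exactly when $\chi=t(1-10/d)$, where $d=t^2-t+k$. The right-hand side is below $2.8$ for $t\le4.1$, and has positive derivative for $t\ge1/2$. For each $\zeta\ge0$ there is thus exactly one real root. It is simple and has $t>4.1$. The other two roots are $\alpha\pm i\beta$, where $\beta>0$ and

$$2\alpha=\frac{11t-t^2-k}{d},\qquad\alpha^2+\beta^2=\frac{\chi k}{t}.$$

They tend to the roots of $q$ as $\zeta\to\infty$. This verifies (A2), with $a=\frac12(11+\sqrt{121-4k})-3.8\approx5.22$. (Reference [8] quotes a master stability threshold of $6.00$. We use the value determined by its printed matrices.)

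For frequency mismatches, $z(s,y)=z(s/(1+y),0)$. On the root locus this gives $\partial_yz=(2s+1)(s+\chi)^2/10-\chi$, and hence

$$\kappa=\frac{\beta}{10d}\big(2t^4-4t^3+3t^2-11t-2k^2+21k\big).$$

The polynomial exceeds $30$ at $t=4.1$ and increases thereafter. Moreover, $\kappa/(1+\zeta)^2$ has a positive limit at infinity. All three theorems apply for every $\zeta\in(0,a)$. In particular, **arbitrarily small frequency mismatches make Eq. (1) stable on suitable unweighted graphs with arbitrarily small $\zeta_1$.**

Numerically, $\kappa(a)\approx45$, so Eq. (3) gives a gain of about $29\,\eta\ln N$. Quadrature gives $\mathcal S(a/2)\approx0.15$ as the exponent for halving the coupling.

For mismatches in the local dynamics, $B=e_3e_2^\top$. Then $\partial_yz=(s+\chi)^2/(10s)$ and $\kappa=\frac\beta{10}(1-\chi t/k)$. Since $\chi t$ increases with $\zeta$, this function has exactly one zero, at $\zeta\approx0.81$. Any eigencoupling between that value and $a$ can be reached with $e^{O(1/\eta)}$ nodes, allowing signed weights. Reaching that value or a lower one requires more than $e^{C/\eta}$ nodes, for every $C$, as $\eta\to0$.

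## III. Conclusions

How far can heterogeneity enhance synchronization in the model of Ref. [8]? Under (A1) and (A2), the answer is given by the size exponent $\mathcal S$. Like the master stability function and the Curvature Contribution Function, it is computed from one oscillator. Wherever $\mathcal S$ is finite, arbitrarily small mismatches suffice, even on unweighted graphs. The network must, however, be exponentially large in $1/\eta$, and its stability radius doubly exponentially small. A stationary instability, by contrast, moves by only $O(\eta)$ on any network.

Our analysis differs from that of Ref. [8] in being uniform over networks. The extremal networks of Section II D mix exponentially many modes until their critical eigenvalues coincide, which an expansion in pairs of modes does not capture. In this sense the theorems give the exact limit, within this model, of the mode mixing discussed in Refs. [5,9].

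The results concern the linear criterion (1), and say nothing about the nonlinear synchronization error. The examples are tuned to one coupling strength, and we do not claim stability at every larger one. For positive weights we have proved that the size bound is sharp only in the range $\eta N\ln N\le1/C$. Whether positive weights attain the exponent $\mathcal S(\zeta)$ at a fixed $\zeta<a$ remains open.

## References

1. L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).
2. J. Sun, E. M. Bollt and T. Nishikawa, Europhys. Lett. **85**, 60011 (2009).
3. F. Sorrentino and M. Porfiri, Europhys. Lett. **93**, 50002 (2011).
4. S. Acharyya and R. E. Amritkar, Europhys. Lett. **99**, 40005 (2012).
5. Y. Sugitani, Y. Zhang and A. E. Motter, *Synchronizing chaos with imperfections*, Phys. Rev. Lett. **126**, 164101 (2021).
6. Y. Zhang, J. L. Ocampo-Espindola, I. Z. Kiss and A. E. Motter, *Random heterogeneity outperforms design in network synchronization*, arXiv:2105.11476 (2021).
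7. R. E. Mirollo and S. H. Strogatz, J. Stat. Phys. **60**, 245 (1990).
8. A. Nazerian, S. Panahi and F. Sorrentino, *Synchronization in networked systems with large parameter heterogeneity*, arXiv:2304.07841 (2023).
9. A. N. Montanari, P. Zanin and A. E. Motter, *Disorder-promoted stability*, arXiv:2609.25226 (2026).
10. W. Kahan, Proc. Amer. Math. Soc. **39**, 235 (1973); *Spectra of nearly Hermitian matrices*, ibid. **48**, 11 (1975).
11. A. Pokrzywa, *Spectra of operators with fixed imaginary parts*, Proc. Amer. Math. Soc. **81**, 359 (1981).
12. A. S. Markus, *Introduction to the Spectral Theory of Polynomial Operator Pencils* (American Mathematical Society, 1988).
13. J. R. Schrieffer and P. A. Wolff, Phys. Rev. **149**, 491 (1966).
14. R. Bhatia and K. R. Parthasarathy, *Positive definite functions and operator inequalities*, Bull. London Math. Soc. **32**, 214 (2000).
15. D. A. Herrero, *Normal limits of nilpotent operators*, Indiana Univ. Math. J. **23**, 1097 (1974).
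16. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12**, 389 (2012), Theorem 1.4.
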